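# Selecting the Order of a Regulatory Network from a Bounded Number of Time Course Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** The order of a graphical Granger model is usually selected by first estimating its edges, which takes a sample size that grows with the number $p$ of genes. We show that for randomly wired networks this growth is unnecessary. Take arbitrary bounded lag matrices, sparse or dense, and relabel the regulators of each lag at random. Under a stability condition, the entrywise power sums of the autocovariance matrices then obey *scalar* Yule–Walker equations, whose coefficients are the moments of the edge weights. Consequently the order can be selected from $O(1/\varphi)$ samples as $p\to\infty$, where $\varphi$ is the squared Frobenius norm of the last lag matrix divided by $p$. If the nonzero weights are bounded away from zero, $n$ replicates determine the number of edges per gene at every lag to within $e^{-cn}$, even when the edges cannot be located. Both rates are optimal for short series. For bounded-degree networks with arbitrary wiring, we show that the minimax number of replicates is of order $1/\varphi+(\log p)/\sqrt\varphi$.

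**Keywords** Graphical Granger causality · order selection · Yule–Walker equations · random networks · minimax rates

## 1 Introduction

Time course experiments measure thousands of genes on a small number of arrays. In the graphical Granger framework such data are described by a vector autoregressive (VAR) model. The lag matrices of this model form the regulatory network, and its order is the longest delay with which one gene acts on another.

High-dimensional methods generally obtain the order from an estimate of the network. This is true of the truncating lasso of Shojaie and Michailidis (2010), of the group and hierarchical penalties of Basu et al (2015) and Nicholson et al (2020), and of the adaptive estimators of Kock and Callot (2015) and Cubadda et al (2026). Their guarantees need a sample size of order at least $\log p$. The spectral approach of Bhattacharjee and Bose (2016) works with a sample size proportional to $p$.

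Shojaie, Basu and Michailidis (2012), abbreviated S-B-M below, introduced the assumption that an active lag contains many edges. They select the order by counting the edges of a thresholded lasso estimate. Their theorem still requires each edge to be individually detectable, but their assumption suggests that many edges might be visible together when none is visible alone. The obstacle is that a direct effect at lag two must be distinguished from two consecutive effects at lag one. The usual remedy is to condition on the intermediate gene, which cannot be done when that gene cannot be found.

In this study we determine when this obstacle can be overcome. Let $\varphi$ be the squared Frobenius norm of the last lag matrix divided by $p$. Three different sample sizes emerge.

| Task | Order of the sample size |
|---|---|
| Locating a fixed fraction of the edges | at least $(\log p)/\varphi$ |
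| Selecting the order, for every bounded-degree wiring | $1/\varphi+(\log p)/\sqrt\varphi$ |
| Selecting the order, for almost every wiring, sparse or dense | $1/\varphi$ |

The last line is the main result. It rests on an identity that removes all indirect effects at once, without identifying any of them. The same identity estimates the edge counts used by S-B-M. If each active lag has $\delta p$ edges of fixed strength, then $O(\log(2/\delta))$ replicates identify the active lags.

Several earlier ideas are used here. Global parameters of a random network have been estimated without reconstructing it by Delattre and Fournier (2016), from observation windows that grow with the network. In neuroscience, Dahmen et al (2019) and Clark et al (2023) use field-theoretic and cavity calculations to relate the dispersion of covariances to the coupling strength of large random networks. These are the closest precedents that we know for Theorem 1, and they concern second moments and first-order dynamics. Our proof uses the graph expansions for permutation-invariant matrices of Male (2020) and Au et al (2021). U-statistics for entrywise power sums of a covariance matrix appear in Chen et al (2010) and He et al (2021).

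Section 2 presents the model, the identity and the estimator. Section 3 gives lower bounds and the minimax rate for arbitrary wiring. Section 4 discusses the scope of the results.

## 2 Estimation of the Order from Time Course Data

### 2.1 Graphical Granger Models and Random Wiring

Consider the stationary $p$-dimensional model
$$
X^t=A_1X^{t-1}+\dots+A_DX^{t-D}+\varepsilon^t,\qquad \varepsilon^t\ \text{i.i.d. } N(0,\Omega).\tag{1}
$$
The bound $D$ is known. The order $d$ is the largest $\ell$ with $A_\ell\ne0$, or $0$ if there is none. We observe $n$ independent replicates $X_1,\dots,X_n$ at times $1,\dots,T$, where $T>D$, and put $N=n(T-D)$.

Let $\Psi_0=I$, $\Psi_j=0$ for $j<0$, and $\Psi_j=\sum_\ell A_\ell\Psi_{j-\ell}$ for $j\ge1$. Write $\|\cdot\|$ for the spectral norm, and fix $K\ge2$ and $\rho\in[2^{-1/D},1)$. We assume
$$
\|A_\ell\|\le K,\qquad K^{-1}I\preceq\Omega\preceq KI,\tag{2}
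$$
$$
\|\Psi_j\|\le K\rho^j\quad\text{for all } j\ge0.\tag{3}
$$
The autocovariance at any integer lag $h$ is
$$
\Gamma(h)=\mathbb E\,X^t(X^{t-h})^\top=\sum_{j\ge0}\Psi_{j+h}\Omega\Psi_j^\top .\tag{4}
$$
Bounding the spectral density shows that the covariance matrix of any finite stretch of the process has its eigenvalues between $\lambda=K^{-1}(1+DK)^{-2}$ and $\Lambda=K^3(1-\rho)^{-2}$.

For integers $k\ge2$ define
$$
m_{k,\ell}=\frac1p\sum_{i,j}\{(A_\ell)_{ij}\}^k,\qquad F_k(h)=\frac1p\sum_{i,j}\{\Gamma(h)_{ij}\}^k=F_k(-h).
$$
We call $\varphi_\ell=m_{2,\ell}$ the *energy* of lag $\ell$. The number of its edges per gene is $\nu_\ell=\|A_\ell\|_0/p$.

The entrywise product $M\circ M'$ is a principal submatrix of $M\otimes M'$. Therefore
$$
\|M_1\circ\dots\circ M_k\|\le\prod_r\|M_r\|,\qquad\text{and}\qquad M\succeq\lambda I\ \Rightarrow\ M^{\circ k}\succeq\lambda^kI.\tag{5}
$$
In particular $|m_{k,\ell}|\le K^k$.

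**Definition** A sequence of models indexed by $p$ is *randomly wired* if
$$A_\ell=B_\ell\Pi_\ell,\qquad \ell=1,\dots,D,$$
where $B_1,\dots,B_D,\Omega$ are arbitrary deterministic matrices obeying (2), the $\Pi_\ell$ are independent uniform permutation matrices, and (3) holds with probability tending to one. When (3) fails, the data may be arbitrary.

The statistician knows none of $B_\ell$, $\Pi_\ell$, $\Omega$. The permutation only decides which gene plays which regulator's role. It preserves the weights, their signs, the degree distributions and the overlaps between target sets. In particular $d$, $m_{k,\ell}$ and $\nu_\ell$ are not random.

Condition (3) holds for every wiring if $\sum_\ell\|B_\ell\|\le\rho^D$. By conditioning, the definition also covers independent lag matrices with exchangeable columns, provided (2) and (3) hold with probability tending to one.

### 2.2 Moment Methods for Randomly Wired Networks

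#### 2.2.1 Scalar Yule–Walker Equations

The classical equations $\Gamma(h)=\sum_\ell A_\ell\Gamma(h-\ell)$, for $h\ge1$, have $Dp^2$ unknowns. The next theorem says that they survive when each matrix is replaced by its normalized power sum.

**Theorem 1 (Scalar Yule–Walker Equations)** *In a randomly wired model, for every fixed $k\ge2$ and $h\ge1$,*
$$
F_k(h)-\sum_{\ell=1}^Dm_{k,\ell}\,F_k(h-\ell)\longrightarrow0\quad\text{in probability as }p\to\infty .
$$

The proof uses one published inequality. Let $G$ be a directed multigraph, with loops allowed, whose edge $e=(u,v)$ carries a $p\times p$ matrix $M_e$. Put
$$S(G)=\sum_{x:V(G)\to[p]}\ \prod_{e=(u,v)}M_e(x_u,x_v).$$
Ignore directions and contract each two-edge-connected component of $G$, so that the bridges form a forest. Give weight $1$ to the isolated vertices of this forest, $1/2$ to its vertices of degree one, and $0$ to the others. With $\omega(G)$ the total weight, Mingo and Speicher (2012) prove that
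$$
|S(G)|\le p^{\omega(G)}\prod_e\|M_e\|.\tag{6}
$$

*Proof* **Step 1: truncation and concentration.** Let $\Gamma_H(h)$ be the sum (4) restricted to $j\le H$, and define $F_k^H$ from $\Gamma_H$. Under (3), inequality (5) gives $|F_k(h)-F_k^H(h)|\le C\rho^H$ for all $h$, with $C$ independent of $p$ and $H$.

Fix $H$. Composing one $\Pi_\ell$ with a transposition changes $\Gamma_H(h)$ by a matrix $\Delta$ of bounded rank and norm. By telescoping, $pF_k^H(h)$ changes by a sum of $k$ terms $\operatorname{tr}(\Delta^\top M)$, where $M$ is an entrywise product of $k-1$ bounded matrices. Hence $F^H_k(h)$ changes by $O(1/p)$. The martingale that reveals the permutations one value at a time then has $Dp$ increments of size $O(1/p)$, and $\operatorname{Var}F_k^H(h)=O(1/p)$.

Letting $p\to\infty$ and then $H\to\infty$, it suffices to prove that for fixed $H$
$$
\mathbb EF_k^H(h)=\sum_\ell m_{k,\ell}\,\mathbb EF_k^H(h-\ell)+O(1/p).\tag{7}
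$$

**Step 2: expansion.** For a word $w=(\ell_1,\dots,\ell_q)$, possibly empty, put $A_w=A_{\ell_1}\cdots A_{\ell_q}$ and $|w|=\sum_i\ell_i$. Then $\Psi_j=\sum_{|w|=j}A_w$. Thus $F_k^H(h)$ is the sum of
$$
Z(\mathbf w,\mathbf w')=\frac1p\sum_{i,j}\prod_{r=1}^k\big(A_{w_r}\Omega A_{w_r'}^\top\big)_{ij}
$$
over all tuples of words with $|w'_r|\le H$ and $|w_r|=|w'_r|+h$.

Write out the matrix products, using $A_\ell=B_\ell\Pi_\ell$. This gives $Z=S(G)/p$, where $G$ consists of $k$ internally disjoint paths from a vertex $u$, carrying the index $i$, to a vertex $v$, carrying $j$. Since $k\ge2$, $G$ has no bridge. Call an edge *fixed* if it carries some $B_\ell$ or $\Omega$, and *random* if it carries some $\Pi_\ell$. A random edge has a row end and a column end.

Let $\ker x$ be the partition given by the coincidences in a sequence $x$, and let $(p)_q=p(p-1)\cdots(p-q+1)$. For the random edges of one lag,
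$$
\mathbb E\prod_e\Pi_\ell(x_e,y_e)=\sum_\pi\frac{\mathbf 1\{\ker x=\pi\}\,\mathbf 1\{\ker y=\pi\}}{(p)_{\#\pi}} .
$$
Möbius inversion on the partition lattice gives
$$\mathbf 1\{\ker x=\pi\}=\sum_{\sigma\ge\pi}\mu(\pi,\sigma)\,\mathbf 1\{x\text{ is constant on each block of }\sigma\}.$$

Define a *pattern* to be a triple $(\pi,\sigma,\sigma')$ of partitions of the random edges such that $\pi$ refines both $\sigma$ and $\sigma'$, and no block mixes lags. Given a pattern, merge the row ends within each block of $\sigma$ and the column ends within each block of $\sigma'$. Replace the edges of each block of $\pi$, which are now parallel, by a single *link*. Call the resulting graph $G'$, and let $G^\circ$ be $G'$ without its links. With $q_\ell$ the number of links of lag $\ell$,
$$
\mathbb EZ=\sum_{\text{patterns}}\frac{\mu(\pi,\sigma)\mu(\pi,\sigma')}{p\prod_\ell(p)_{q_\ell}}\,S(G^\circ).
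$$

**Step 3: only trees contribute.** By (6), a pattern with $q$ links contributes $O(p^{\omega(G^\circ)-q-1})$. In $G'$, contract each two-edge-connected component of $G^\circ$. The result is a connected graph $\mathcal G$ whose edges are the links and the bridges of $G^\circ$, and whose vertices carry the weights defined above. No fixed edge is a bridge of $\mathcal G$, because each lies on a cycle of $G$.

Delete vertices of degree one from $\mathcal G$, one after another. The edge deleted with such a vertex is a bridge of $\mathcal G$, so it is a link. Thus no fixed edge is ever deleted, and each deleted vertex has weight $1$. The total weight minus the number of links is unchanged.

Suppose edges remain at the end, so that every remaining vertex has degree at least two. A vertex of weight $1$ then meets at least two link ends, and a vertex of weight $1/2$ meets at least one. Hence $\omega(G^\circ)\le q$, and the contribution is $O(1/p)$.

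Otherwise the connected components of $G^\circ$, joined by the links, form a tree. We call a pattern with this property a *tree pattern*. Its components have no bridges, since a bridge of a component would be a bridge of $G'$. So $S(c)=O(p)$ for each of its $q+1$ components $c$, and
$$
\mathbb EZ=\sum_{\text{tree patterns}}\mu(\pi,\sigma)\mu(\pi,\sigma')\prod_c\frac{S(c)}p+O(1/p).\tag{8}
$$
Formula (8) holds for any tuple of words.

**Step 4: the direction of time.** Give $u$ depth $0$. Let depth be constant along fixed edges, and let it increase by $\ell$ from the row end to the column end of a random edge of lag $\ell$. Along path $r$, depth rises to $|w_r|$ and then falls to $h$.

In a tree pattern, these same increments along the links define a function on the components, because a tree has no cycles. Normalized to vanish at $u$ and pulled back to $G$, this function is the depth. So each component has constant depth.

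Since $h\ge1$, every $w_r$ is nonempty. The only vertices of depth $0$ are $u$ and the row ends of the first random edges of the $k$ paths. They therefore form a whole component $c_0$. The rest of the graph is connected through $v$, so $c_0$ is a leaf of the tree. It follows that the $k$ first random edges have a common lag $\ell$ and lie in one block of $\pi$.

Every other random edge of lag $\ell$ has its row end at depth at least $1$ and its column end at depth at least $\ell+1$. The $k$ first edges therefore form a block by themselves in each of $\pi,\sigma,\sigma'$. This block contributes a factor $1$ to the Möbius functions, and
$$\frac{S(c_0)}p=\frac1p\sum_{i,x}B_\ell(i,x)^k=m_{k,\ell}.$$

Removing $c_0$ and its link leaves a tree pattern for the words $\mathbf w^-$ obtained by deleting the first letter of each $w_r$. The merged column ends become the new vertex $u$. Conversely, every tree pattern for $\mathbf w^-$ arises exactly once in this way. By (8),
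$$\mathbb EZ(\mathbf w,\mathbf w')=m_{k,\ell}\,\mathbb EZ(\mathbf w^-,\mathbf w')+O(1/p)$$
if all the $w_r$ begin with $\ell$, and $\mathbb EZ(\mathbf w,\mathbf w')=O(1/p)$ if their first letters are not all equal. Summing over words gives (7). □

#### 2.2.2 Thresholded Moment Estimate

Theorem 1 leaves $D$ unknowns for each $k$. For $2\le k\le n$ we estimate them in three steps.

(i) For each replicate $a$ and $0\le h\le D$, let $Y_a(h)=(T-D)^{-1}\sum_{t=D+1}^TX_a^t(X_a^{t-h})^\top$. Set
$$
\hat F_k(\pm h)=\binom nk^{-1}\sum_{J\subset[n],\,|J|=k}\ \frac1p\sum_{i,j}\prod_{a\in J}Y_a(h)_{ij}.
$$

(ii) Solve $\sum_\ell\hat m_{k,\ell}\hat F_k(h-\ell)=\hat F_k(h)$ for $h=1,\dots,D$, and clip each coordinate of the solution to $[-K^k,K^k]$. If the system is singular, put $\hat m_{k,\ell}=0$.

(iii) For a threshold $\tau$, put $\hat d=\max\{\ell:\hat m_{2,\ell}>\tau\}$, with $\max\emptyset=0$.

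**Theorem 2 (Order and Edge Counts from Bounded Samples)** *Consider a randomly wired model with $n\ge2$, $T>D$ and $\alpha\in(0,1)$ fixed. There is a constant $C_1$, depending only on $D,K,\rho$, such that the following hold with probability at least $1-\alpha-o(1)$ as $p\to\infty$.*

*(i) Moments of the edge weights: for all $\ell\le D$ and $2\le k\le n$,*
$$|\hat m_{k,\ell}-m_{k,\ell}|\le\alpha^{-1/2}(C_1k/N)^{k/2}.$$

*(ii) Order selection: with $\tau=2C_1/(\sqrt\alpha N)$, we have $\hat d=d$ whenever $d=0$ or $\varphi_d>2\tau$.*

*(iii) Edge counts: if all nonzero weights have modulus at least $a_0$, there are explicit linear combinations $\hat\nu_\ell$ of the $\hat m_{k,\ell}$ with*
$$\max_\ell|\hat\nu_\ell-\nu_\ell|\le C_2\,\alpha^{-1/2}e^{-n/C_2},$$
*where $C_2$ depends only on $D,K,\rho,a_0$.*

*Proof* Condition on a wiring that satisfies (3). Fix $h$ and write $Y_a(h)=\Gamma+E_a$, where $\Gamma=\Gamma(h)$. For any matrix $M$, the variable $\langle M,Y_a(h)\rangle$ is a Gaussian quadratic form whose matrix has squared Frobenius norm $\|M\|_F^2/(T-D)$. So the covariance matrix $\mathcal C$ of $\operatorname{vec}E_a$ satisfies
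$$\|\mathcal C\|\le v:=2\Lambda^2/(T-D).$$

Expanding the products gives
$$
\hat F_k(h)-F_k(h)=\sum_{r=1}^k\frac{\binom kr}{\binom nr}\sum_{|I|=r}\frac1p\sum_{i,j}\Gamma_{ij}^{k-r}\prod_{a\in I}(E_a)_{ij}.
$$
Terms with different sets $I$ are uncorrelated. Let $g_r$ be the vector with entries $\Gamma_{ij}^{k-r}$. The inner term has variance $p^{-2}g_r^\top\mathcal C^{\circ r}g_r$, so (5) yields
$$
\operatorname{Var}\hat F_k(h)\le\sum_{r=1}^k\frac{\binom kr^2}{\binom nr}\,\frac{v^r\|g_r\|_2^2}{p^2}.\tag{9}
$$
Here $\|g_k\|_2^2=p^2$, while $\|g_r\|_2^2\le p\Lambda^{2(k-r)}$ for $r<k$. Since $\binom nk\ge(n/k)^k$, the variance is at most $(2\Lambda^2k/N)^k+O(1/p)$. By Chebyshev's inequality, with probability at least $1-\alpha-o(1)$, we have for all $2\le k\le n$
$$
\max_{0\le h\le D}|\hat F_k(h)-F_k(h)|\le\xi_k:=\Big(\frac{(D+1)2^k}{\alpha}\Big)^{1/2}\Big(\frac{2\Lambda^2k}N\Big)^{k/2}.
$$

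Let $\Sigma$ be the covariance matrix of $(X^1,\dots,X^D)$ and put $U=p^{-1/2}I_D\otimes\mathbf 1_p$. The matrix $[F_k(h-\ell)]_{h,\ell\le D}$ equals $U^\top\Sigma^{\circ k}U$, so its eigenvalues are at least $\lambda^k$ by (5).

If $D\xi_k\le\lambda^k/2$, the estimated matrix has eigenvalues at least $\lambda^k/2$. Theorem 1 then gives
$$
\max_\ell|\hat m_{k,\ell}-m_{k,\ell}|\le2\lambda^{-k}\sqrt D\,(1+DK^k)\,\xi_k+o_P(1).
$$
If $D\xi_k>\lambda^k/2$, clipping bounds the error by $2K^k\le4D(K/\lambda)^k\xi_k$. Because $\xi_k$ does not depend on $p$, part (i) follows. Part (ii) follows from the case $k=2$.

For (iii) we use polynomial approximation, as is customary for nonsmooth functionals (Cai and Low 2011). We may assume $a_0\le K$. Put $u_0=a_0^2/K^2$, and choose $c_0\in(0,1/2]$ with $(2C_1c_0)^{u_0/2}\le1/6$. Let $q=\lfloor c_0n\rfloor$ and $q_0=\lceil qu_0/2\rceil$. Note that $\nu_\ell\le1/u_0$, so $\hat\nu_\ell=0$ suffices if $q=0$. Otherwise define
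$$
P(x)=\sum_{j=q_0}^q\binom qj\Big(\frac{x^2}{K^2}\Big)^j\Big(1-\frac{x^2}{K^2}\Big)^{q-j}=\sum_{k=2q_0}^{2q}b_kx^k,\qquad\hat\nu_\ell=\sum_kb_k\hat m_{k,\ell}.
$$
Then $P(0)=0$ and $\sum_k|b_k|\le3^q$. Chernoff's bound gives $0\le1-P(x)\le e^{-qu_0/8}$ for $a_0\le|x|\le K$. Since $\sum_kb_km_{k,\ell}=p^{-1}\sum_{i,j}P((A_\ell)_{ij})$, part (i) gives
$$
|\hat\nu_\ell-\nu_\ell|\le\frac{e^{-qu_0/8}}{u_0}+\frac{3^q(2C_1c_0)^{q_0}}{\sqrt\alpha}\le\frac{e^{-qu_0/8}}{u_0}+\frac{2^{-q}}{\sqrt\alpha}.\qquad\square
$$

We add three remarks.

1. Parts (i) and (ii) need neither sparsity nor a minimum edge weight, and two replicates are enough if $T$ is a sufficiently large constant. They cover lags with a fixed fraction of all $p^2$ edges, which is the density assumed by S-B-M. At that density some gene has order $p$ parents, so their restricted eigenvalue condition needs $n$ of order $p$.

2. Suppose that every active lag has at least $\delta p$ edges, and that all nonzero weights have modulus at least $a_0$. By (iii), the rule $\hat\nu_\ell>\delta/2$ identifies exactly the active lags once $n>C_2\log\{2C_2/(\delta\sqrt\alpha)\}$.

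3. Given the network, the scalar series $p^{-1/2}\langle X_1^t,X_2^t\rangle$ has autocovariance function $F_2$. Theorem 1 thus says that the inner product of two replicates has, in the limit, the autocovariances of a univariate autoregression with coefficients $\varphi_1,\dots,\varphi_D$. The estimate $\hat d$ depends only on inner products between arrays, so its cost is linear in $p$.

## 3 Study of Sample Size Thresholds

We use the following Gaussian identity. Let $\Delta,\Delta'$ be symmetric matrices of norm less than one, and let $L_\Delta$ be the density of $N(0,I+\Delta)$ with respect to $N(0,I)$. Then
$$
\mathbb E_{N(0,I)}L_\Delta L_{\Delta'}=\det(I-\Delta\Delta')^{-1/2}.\tag{10}
$$

### 3.1 Randomly Wired Networks

Let $0<r\le1/2$ and $\delta=b/p$, where $1\le b\le p$. Take $B_D$ diagonal, with its first $b$ entries equal to $r$ and the others zero. Put $B_\ell=0$ for $\ell<D$ and $\Omega=I-B_DB_D^\top$. The resulting randomly wired model satisfies (2) and (3), and has $\Gamma(0)=I$, $\varphi_D=\delta r^2$ and $\nu_D=\delta$. Part (i) below adapts the second moment calculation for broken samples (Bai and Hsing 2005; Elimelech and Huleihel 2023).

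**Proposition 1** *(i) Suppose $T\le2D$ and $\delta\{(1-r^2)^{-N}-1\}\le1/10$. Then the law of the data is within total variation distance $1/5$ of standard Gaussian white noise.*

*(ii) Suppose $\delta=1$ and $N\varphi_D=o(\log p)$. For any fixed $\eta>0$, the probability that an estimator names the regulators of at least $\eta p$ genes correctly tends to zero.*

*Proof* (i) The data consist of $N$ independent pairs $(X_a^t,X_a^{t+D})$ and independent white noise. By (10), with $A_D'$ an independent copy of $A_D$,
$$
1+\chi^2=\mathbb E\det(I-A_DA_D'^\top)^{-N}=\mathbb E\prod_c(1+g_{|c|}),\qquad g_j=(1-r^{2j})^{-N}-1 .
$$
The product runs over the cycles of a uniform permutation of $[p]$ that lie inside $[b]$.

Expand the product. Let $L=\sum_jjc_j$. There are $(b)_L/\prod_jj^{c_j}c_j!$ collections of disjoint cycles in $[b]$ with $c_j$ cycles of length $j$, and each occurs with probability $1/(p)_L$. Hence
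$$1+\chi^2\le\exp\Big(\sum_j\delta^jg_j/j\Big).$$
Convexity gives $g_j\le r^{2(j-1)}g_1$, so the exponent is at most $4\delta g_1/3\le2/15$. The distance is therefore at most $\frac12(e^{2/15}-1)^{1/2}<1/5$.

(ii) The mutual information $\mathcal I$ between $\Pi_D$ and the data is at most the Kullback–Leibler divergence from white noise for a fixed wiring. This equals $-\frac12Np\log(1-r^2)\le Npr^2$. A guess independent of $\Pi_D$ is right in at least $j$ places with probability at most $\binom pj/(p)_j=1/j!$. By Fano's inequality, the success probability is at most $(\mathcal I+\log2)/\log(\lceil\eta p\rceil!)$, which tends to zero. □

Taking $\delta=1$ and $r^2=1/(12N)$ in (i) shows that a lag of energy $1/(12N)$ cannot be reliably detected. Taking $r=1/2$ shows the same for a lag with $(3/4)^N/10$ edges per gene. So for $T\le2D$, the rate in Theorem 2(ii) and the exponent in Theorem 2(iii) are optimal up to constant factors.

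### 3.2 Networks with Arbitrary Wiring

We now drop the randomness of the network. Fix $s\ge1$, $D\ge2$ and $T\ge2D+1$. Let $\mathcal N_s$ consist of the models that satisfy (2) and (3), have diagonal $\Omega$, and have at most $s$ nonzero entries in each row and column of each $A_\ell$. Self-regulation and edges repeated over several lags are allowed.

Let $n^*(p,\varphi)$ be the least $n$ for which some procedure returns $d$ with probability at least $2/3$, for every model in $\mathcal N_s$ with $d=0$ or $\varphi_d\ge\varphi$.

**Theorem 3 (Minimax Sample Size for Order Selection)** *There are positive constants $c,C,p_0$, depending only on $s,D,T,K,\rho$, such that for $p\ge p_0$ and $0<\varphi\le1/2000$,*
$$
c\Big(\frac1\varphi+\frac{\log p}{\sqrt\varphi}\Big)\le n^*(p,\varphi)\le C\Big(\frac1\varphi+\frac{\log p}{\sqrt\varphi}\Big).
$$
*The upper bound is attained in polynomial time.*

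The procedure applies a one-step correction, in the spirit of Zhang and Zhang (2014), to a thresholded lasso estimate. A rate with two similar terms arises for a single regression coefficient in Cai and Guo (2017). Here the lower bound must hide order $p$ edges simultaneously.

*Proof* **Upper bound.** Split the replicates into two halves. On the first half, regress each coordinate of $X^T$ on the previous $D$ time points by the lasso.

We use the following standard result (Bickel et al 2009, with the restricted eigenvalue bound of Raskutti et al 2010). Consider a Gaussian design with $pD$ columns and covariance eigenvalues in $[\lambda,\Lambda]$, Gaussian noise of variance at most $K$, and at most $sD$ nonzero coefficients. If $n\ge C\log p$, the lasso with penalty a suitable multiple of $\sqrt{(\log p)/n}$ has $\ell_2$ error and root mean square in-sample prediction error at most $C\sqrt{(\log p)/n}$, with probability at least $1-p^{-2}$.

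Threshold the estimates at this error bound to obtain $\hat A_\ell$. Let $\hat\Omega$ be the diagonal matrix of residual mean squares of the lasso fits. When all $p$ error bounds hold, the support of $\hat A_\ell$ lies inside that of $A_\ell$, so $\|A_\ell-\hat A_\ell\|$ is at most $s$ times the largest entrywise error. Together with chi-squared concentration, this gives, with probability at least $0.9$,
$$
\max_\ell\|A_\ell-\hat A_\ell\|+\|\Omega-\hat\Omega\|\le\eta:=C\sqrt{(\log p)/n}\le\frac1{2K}.
$$
Condition on a first half for which this holds.

For each replicate in the second half, let $e^t=X^t-\sum_\ell\hat A_\ell X^{t-\ell}$ for $T-D\le t\le T$. For $1\le h\le D$ define
$$
Q_h=e^T(e^{T-h})^\top\hat\Omega^{-1},\qquad W_h=\hat A_h+Q_h-\sum_{\ell=1}^{h-1}Q_{h-\ell}\hat A_\ell .
$$
We have $e^t=\varepsilon^t+\sum_\ell(A_\ell-\hat A_\ell)X^{t-\ell}$, and $\varepsilon^T$ is independent of the past. Therefore
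$$\mathbb EQ_h=\sum_\ell(A_\ell-\hat A_\ell)\Psi_{h-\ell}+O(\eta^2)$$
in spectral norm. The identity $\Psi_j-\sum_\ell\Psi_{j-\ell}A_\ell=\mathbf 1\{j=0\}I$ then yields $\|\mathbb EW_h-A_h\|\le C\eta^2$. With $w_h=\|\mathbb EW_h\|_F^2/p$, it follows that
$$|\sqrt{w_h}-\sqrt{\varphi_h}|\le C\eta^2.$$

Let $\hat w_h$ be the average of $\langle W_h,W_h'\rangle/p$ over pairs of distinct replicates in the second half. It is unbiased for $w_h$. The covariance matrix of $\operatorname{vec}W_h$ has bounded norm, by the quadratic form argument of Theorem 2. The calculation leading to (9), with $k=2$, gives
$$\operatorname{Var}\hat w_h\le C\{n^{-2}+w_h/(np)\}.$$
So with probability at least $0.9$, $|\hat w_h-w_h|\le w_h/10+C/n$ for all $h$.

Under the stated sample size, $1/n+\eta^4$ is a small multiple of $\varphi$. Then $\hat w_h\le\varphi/4$ for $h>d$, and $\hat w_d>\varphi/4$ if $d\ge1$. Hence $\max\{h:\hat w_h>\varphi/4\}=d$ with probability at least $0.8$.

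**Lower bound of order $1/\varphi$.** Match a set of $\lfloor p/2\rfloor$ regulators uniformly at random to a disjoint set of $\lfloor p/2\rfloor$ targets, at lag $D$ and with weight $r=\sqrt{3\varphi}$. Choose the noise variances so that each gene has variance one. Then $\varphi_D\ge\varphi$.

For any $T$, the data consist of $N$ independent pairs of regulator and target vectors, together with white noise. The calculation in Proposition 1(i) applies with $\delta=1$. If $N\le1/(36\varphi)$, the data are within distance $1/5$ of a model of order zero, so no procedure succeeds.

**Lower bound of order $(\log p)/\sqrt\varphi$.** Now let $r=(24\varphi)^{1/4}\le1/3$. Consider two motifs on six genes.

- Type I has edges $1\to2$ and $2\to3$, at lag one with weight $r$.
- Type II has edges $1\to2$ and $3\to4$ at lag one with weight $r$, and an edge $5\to6$ at lag two with weight $r^2$.

Choose the noise variances so that each gene by itself is standard white noise. Place $M=\lfloor p/12\rfloor$ disjoint motifs uniformly at random, and leave the other genes isolated. If all motifs have type I, the order is one. If all have type II, it is two. Both models lie in $\mathcal N_s$ and have $\varphi_d\ge\varphi$.

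We change the motifs from type I to type II one at a time. To bound the effect of one change, condition on the positions and data of the other motifs. What remains is one motif placed uniformly among $p'\ge p/2$ genes.

Let $\gamma$ be the standard Gaussian law of the $nT$ observations on one gene. Let $1+g(x,y)$ and $1+\tilde g(x,y)$ be the densities, relative to $\gamma\otimes\gamma$, of two genes joined by one of the lag-one or lag-two edges above. Write $g_{12}=g(x_1,x_2)$, and so on. The motif densities are
$$
L_{\rm I}=(1+g_{12})(1+g_{23}),\qquad L_{\rm II}=(1+g_{12})(1+g_{34})(1+\tilde g_{56}).
$$

Call a kernel *degenerate* if it integrates to zero in each argument. Both $g$ and $\tilde g$ are degenerate. Genes 1 and 3 of type I have the same joint law as genes 5 and 6 of type II, so $\int g_{12}g_{23}\,d\gamma(x_2)=\tilde g_{13}$. Hence
$$L_{\rm I}=1+g_{12}+g_{23}+\tilde g_{13}+f_{123},$$
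where $f_{123}=g_{12}g_{23}-\tilde g_{13}$ is degenerate.

After averaging over placements, the constant terms and the two-gene terms of $L_{\rm I}$ and $L_{\rm II}$ cancel. Five degenerate kernels remain, with $3,4,4,4$ and $6$ arguments. Each is an orthogonal component of one of the two densities.

For either motif, the covariance matrix $I+\Delta$ of all its observations satisfies $\|\Delta\|^2\le4r^2+2r^4\le1/2$ and $\|\Delta\|_F^2\le5nTr^2$. By (10) and the inequality $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, each of the five kernels has $L^2$ norm at most $\exp(5nTr^2/2)$.

Degenerate kernels on different sets of genes are orthogonal. Averaging a kernel with $j$ arguments over placements therefore multiplies its norm by at most $\binom{p'}j^{-1/2}$, which is $O(p^{-3/2})$ for $3\le j\le6$. Summing over the $M$ changes, the total variation distance between the two mixtures is at most
$$Cp^{-1/2}\exp(5nTr^2/2).$$
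This is $O(p^{-1/4})$ when $nT\sqrt{24\varphi}\le(\log p)/10$, and then no procedure succeeds for large $p$. Combining the two lower bounds completes the proof. □

## 4 Discussion

The assumption of S-B-M that active lags have many edges does make order selection easier than network reconstruction. For almost every wiring, the order, the lag energies and the edge counts are accessible at sample sizes that do not grow with the number of genes. Over all bounded-degree wirings, the coefficient of $\log p$ falls from $1/\varphi$ to $1/\sqrt\varphi$ and can fall no further. The exceptional networks in the proof of Theorem 3 imitate a chain of two effects in all their pairwise distributions.

The results have some limits. Independent wiring of the lags excludes widespread self-regulation and edges that recur at several lags, and these are covered only by Theorem 3. Theorems 1 and 2 give no rate of convergence in $p$. The optimality of Theorem 2 is proved for $T\le2D$, and Theorem 3 does not track the dependence on the degree. A natural next question is whether a bounded sample still suffices when only the off-diagonal part of the network is random.
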